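\documentclass[twocolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\diamondsuit$\end{ex}}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title{The Trade-Off Between Common and Private Bits in Information Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a multiset of $n$ strings can be computed from $n$ and any one of its
members with $k$ bits, then a single program of $k+\log n+O(1)$ bits works
for all members. We ask whether the term $\log n$ can be reduced when each
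member may add private bits to a common program. For strings of unrestricted
length it cannot: for $k$ above a constant and $\ell \leq k+\log n$ common
bits, the worst case takes $\min\{k,k+\log n-\ell\}+O(1)$ private bits. In
particular, there are sets for which no string of $\log n$ bits saves every
member more than a constant number of bits. We characterize all possible
trade-off curves up to $O(\log k)$. For strings of length
$m \geq 2(k+\log n)$ we determine the worst case as a function of $n,k,\ell$
and $m$, up to $O(\log\log n)$.

{\em Index Terms}---
Information distance, multiset, Kolmogorov complexity, structure function,
on-line coloring.
\end{abstract}

\section{Introduction}

Information distance measures how alike the members of a collection are by the
length of one program that recovers the collection from any of them. Such a
program may have to be longer than the program that any single member needs.
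Vit\'anyi \cite{Vi17} showed that for $n$ members the excess is at most
$\log n+O(1)$, and that this bound is attained. The definition is strict in
that all members must use exactly the same bits. One would like to know whether
the excess is due to this strictness, or whether it remains when the members
share only part of their programs. We show that it can remain in full, however
large the unshared part is, and we determine how long the strings must be for
this to happen.

Strings are finite and binary, $|x|$ is the length of $x$, and logarithms are
to base 2. The natural numbers are ${\cal N}=\{0,1,\ldots\}$, and
$t^+=\max\{t,0\}$. Throughout, $X$ is a multiset of $n \geq 2$ strings, counted
with multiplicity. Multisets and tuples are encoded as strings in a fixed
computable way.

We fix a universal machine $U$ such that for every partial computable $V$ there
is a string $r$ with $U(rp,y)=V(p,y)$ for all $p,y$. The plain conditional
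Kolmogorov complexity $C(x|y)$ is the least $|p|$ with $U(p,y)=x$; see
\cite{LV08}. Constants in $O(\cdot)$ depend only on $U$ and the encodings,
unless stated otherwise. Put
\[
k(X)=\max_{x\in X}C(X|x,n).
\]
The {\em information distance} $ID(X)$ is the least length of a program $p$
with $U(p,\langle x,n\rangle)=X$ for all $x\in X$. We define the {\em profile}
of $X$ by
\[
h_X(\ell)=\min_{|p|\leq \ell}\;\max_{x\in X}\;C(X|x,n,p).
\]
Thus, after $\ell$ {\em common} bits have been given to all members, each
member needs at most $h_X(\ell)$ {\em private} bits to compute $X$.

\subsection{Related Work}

Information distance was introduced for pairs in \cite{BGLVZ98} and extended to
many strings in \cite{Li08,Vi11}. The maximal overlap theorems of
\cite{BGLVZ98,Vi11} concern how much the conversion programs of different
members can share. The result of \cite{Vi17} is that every $X$ satisfies
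\begin{equation}\label{eq.vit}
ID(X)\leq k(X)+\log n+O(1),
\end{equation}
and that sets built from projective planes attain this bound for infinitely
many $n$ and $k$. Bauwens \cite{Ba20} studied the corresponding question for
prefix complexity. Muchnik \cite{Mu11} gave another example in which one
program for many conditions must be much longer than the individual programs.
These lower bounds are stated for a single program without private bits.

Advice is allowed in Muchnik's theorem on codes for several conditions
\cite{Mu02,MRS09}, and in the coding theorem that \cite{BGLVZ98} derives from
its Coloring Lemma 3.9. Those are upper bounds whose error terms are
logarithmic in the lengths or complexities of the strings. Our description of
the possible profiles is modeled on that of Kolmogorov's structure function by
Vereshchagin and Vit\'anyi \cite{VV04}.

The lower bounds below use games, as in \cite{Ba20}. The idea of collecting
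many vertices with the same colors goes back to the lower bound for on-line
edge coloring in \cite{BMN92}. Coloring with bounded multiplicities is a form
of on-line vector bin packing \cite{ACKS13}. Claim~\ref{claim.cover} is a
variant of Talagrand's inequality for control by several points \cite{Ta95}
and is proved by his induction. In Claim~\ref{claim.palettes}, passing rejected
requests to a next layer follows the on-line matching argument of \cite{MRS09}.

\subsection{Results}

A profile starts at about $k=k(X)$, is nonincreasing, loses at most about one
private bit per common bit, and is $O(1)$ from $\ell=k+\log n$ on.
Theorem~\ref{theo.shapes} shows that there are no other restrictions, up to
$O(\log k)$. Every such curve is realized by a set of $n$ strings, and $ID(X)$
can be prescribed at the same time. The realization has error $O(1)$ at $\ell=0$
and on the flat parts of the curve. On the descending parts a logarithmic error
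is in general unavoidable.

It follows that, for $k$ above a constant, the largest value of $h_X(\ell)$
subject to $|X|=n$ and $k(X)\leq k$ is
\[
\min\{k,\,(k+\log n-\ell)^+\}+O(1).
\]
So in the worst case nothing beats cutting the program of \eqref{eq.vit} in
two or ignoring the common bits altogether.

Theorem~\ref{theo.length} determines this largest value, up to
$O(\log\log n)$, for strings of length $m\geq 2(k+\log n)$. In part of the
range a common bit is worth half a private bit. The theorem also shows that the
projective plane sets of \cite{Vi17} cannot give the bound above: on strings as
short as theirs, $O(\log\log n)$ further private bits remove the whole term
$\log n$. For a given length $m$ we determine only the worst case at each
$\ell$, not all profiles.

\section{The Possible Profiles}

We first record the restrictions.

\begin{lemma}\label{lem.easy}
The function $h_X$ is nonincreasing, and for all $\ell,j\in{\cal N}$:
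\begin{enumerate}
\item[(a)] $h_X(0)=k(X)+O(1)$;
\item[(b)] $h_X(\ell)\leq h_X(\ell+j)+j+2\log(j+1)+O(1)$;
\item[(c)] $h_X(\ell)\leq (ID(X)-\ell)^+ +O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and (a) are immediate. For (b), keep the first $\ell$ common bits.
Put the remaining ones, at most $j$, in self-delimiting form in front of each
private program. For (c), make the first $\ell$ bits of a shortest program for
$ID(X)$ common and the rest private.
\end{proof}

Call a pair $(h,d)$, with $h:{\cal N}\to{\cal N}$ and $d\in{\cal N}$,
{\em $n$-admissible} if $h(\ell)-h(\ell+1)\in\{0,1\}$ for all $\ell$, and
\[
h(d)=0,\qquad d\leq h(0)+\log n.
\]
Let $\rho(\ell)$ be the number of $j\leq\ell$ with $j+h(j)=\ell+h(\ell)$. Then
$\rho(\ell)\leq h(0)+1$, and $\rho(\ell)=1$ if $\ell=0$ or $h(\ell-1)=h(\ell)$.

\begin{theorem}\label{theo.shapes}
Let $n\geq2$.

(i) For every $n$-admissible pair $(h,d)$ there is a set $X$ of $n$ distinct
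strings such that $ID(X)=d+O(1)$ and, for all $\ell$,
\begin{align*}
h_X(\ell)&\leq h(\ell)+O(1),\\
h_X(\ell)&\geq h(\ell)-2\log\rho(\ell)-O(1).
\end{align*}

(ii) For every multiset $X$ of cardinality $n$ there is an $n$-admissible pair
$(h,d)$ such that $|ID(X)-d|$ and all $|h_X(\ell)-h(\ell)|$ are
$O(\log(k(X)+2))$.
\end{theorem}

\begin{proof}
For (i) we use a game between Builder and Painter. Its parameters are the
following.
\begin{itemize}
\item Nonempty finite sets $Z_0,\ldots,Z_s$ and positive integers
$A_0,\ldots,A_s$. A {\em label} is an element $z$ of
$Z_0\times\cdots\times Z_s$. We write $W_i=|Z_i|A_i$.
\item A finite set $P$ of {\em colors}, each color $\pi$ having a positive
integer {\em capacity} $B_\pi$. We write $B(G)=\sum_{\pi\in G}B_\pi$ for
$G\subseteq P$.
\end{itemize}
In each move Builder presents a new set of $n$ vertices, taken from an infinite
supply, together with a label. Then he waits for Painter to give the set a
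color. For every $i$ and $u\in Z_i$, Builder may put a vertex in at most $A_i$
sets whose label has $z_i=u$. For every $\pi$, Painter may give color $\pi$ to
at most $B_\pi$ sets containing any one vertex. Builder {\em wins} if he
presents a set that Painter never colors.

The labels will yield the upper bounds on $h_X$, and Painter will look for
better descriptions. The difficulty is that she sees the labels and may use
them.

\begin{example}
Suppose that there are $n-1$ colors and that Builder's only restriction is to
put each vertex in at most $D$ sets. Assume that for each color $\pi$ he can
produce any number of vertices that lie in exactly $t_\pi<D$ sets, all of
color $\pi$. Initially this holds with $t_\pi=0$. He presents many disjoint
sets, each consisting of one such vertex for every color and one new vertex.
Painter must repeat some color $\pi$ many times, and so $t_\pi$ grows by one.
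Eventually some $t_\pi$ reaches $D$, unless Painter stops earlier. Hence $n-1$
colors are no more useful to her than one.
\end{example}

In general each vertex is responsible for a group of colors. To choose the
groups and the label we need a covering property. Let $\mu_\delta$ be the
distribution on subsets of $P$ that includes each element independently with
probability $\delta$.

\begin{claim}\label{claim.cover}
Let $0<\delta<1$ and let $t\geq2/\delta$ be an integer. If a family ${\cal D}$
of subsets of $P$ has $\mu_\delta({\cal D})\geq1/2$, then some $t$ members of
${\cal D}$, not necessarily distinct, cover all but at most $t$ elements
of $P$.
\end{claim}
\begin{proof}
We may assume that ${\cal D}$ is closed under taking subsets. We prove the
following by induction on $|P|$. If ${\cal D}_1,\ldots,{\cal D}_t$ are closed
under subsets, and every union $G_1\cup\cdots\cup G_t$ with $G_j\in{\cal D}_j$
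misses at least $u$ elements of $P$, then
\[
\textstyle\prod_j\mu_\delta({\cal D}_j)\leq2^{-u}.
\]
Taking all ${\cal D}_j={\cal D}$ gives $u\leq t$, which is the claim.

The statement is trivial if $P$ or one of the families is empty. Otherwise fix
$\pi\in P$. For a random $G\subseteq P\setminus\{\pi\}$ let $a_j$ be the
probability that $G\in{\cal D}_j$, and $b_j$ the probability that
$G\cup\{\pi\}\in{\cal D}_j$. Then $a_j>0$ and $b_j\leq a_j$. Put
$\beta=\max_j b_j/a_j$. The induction hypothesis gives
$\prod_j a_j\leq2^{-(u-1)}$. With one factor $a_j$ replaced by $b_j$ the
element $\pi$ is covered, and the hypothesis gives
$\beta\prod_j a_j\leq2^{-u}$. Since
\[
\mu_\delta({\cal D}_j)=(1-\delta)a_j+\delta b_j\leq a_je^{-\delta(1-\beta)},
\]
it remains to check that $e^{-2(1-\beta)}\leq\max\{\beta,1/2\}$. For
$\beta\geq1/2$ this follows from $e^{2(1-\beta)}\geq3-2\beta\geq1/\beta$. For
smaller $\beta$ it follows by monotonicity.
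\end{proof}

\begin{claim}\label{claim.game}
Builder has a winning strategy, computable from $n$ and the parameters, if
\begin{align}
B(\{\pi:B_\pi\geq A_i\})&\leq W_i/2\quad\mbox{for all }i,\label{eq.I}\\
B(P)\textstyle\sum_i 1/W_i&\leq n/32.\label{eq.II}
\end{align}
\end{claim}
\begin{proof}
The {\em type} of a vertex is the multiset of pairs (label, color) of the
colored sets that contain it. The rules bound the size of a type by $W_0$, so
there are finitely many possible types. A type $T$ {\em accepts} a label $z$
if, for every $i$, fewer than $A_i$ of its pairs have a label with $i$th
coordinate $z_i$. A {\em request} is a tuple $(z;T_1,\ldots,T_{n-1})$ in which
every $T_j$ accepts $z$.

{\em The strategy.} Builder keeps $n-1$ queues for each request, the $j$th for
vertices of type $T_j$. Vertices are either {\em active} or {\em dummy}.
Whenever an active vertex acquires a type $T$, it joins one of the queues for
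type $T$, these queues taking turns cyclically. If there is no such queue, the
vertex is not used again. Builder repeats the following step.

If no request has all its queues nonempty, he creates an active vertex of
empty type. Otherwise he {\em serves} the first such request. He removes one
vertex from each of its queues, adds a new dummy vertex, and presents this set
with the label $z$ of the request. When the set has been colored, its active
vertices join queues according to their new types. These moves are legal, and
the dummy vertices make the sets distinct. Builder cannot create vertices
forever without presenting a set, since the queues of
$(z;\emptyset,\ldots,\emptyset)$ fill up.

Suppose that Painter colors every set. Then infinitely many active vertices
are created, since each is used at most $W_0$ times. Let ${\cal T}$ be the set
of types acquired by infinitely many active vertices. It contains the empty
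type. A request with all $T_j\in{\cal T}$ is served infinitely often, for
otherwise its queues would from some time on all be nonempty, and no further
active vertex would be created. Some color is given infinitely often in reply
to this request. Therefore:

\smallskip
$(*)$ If $T_1,\ldots,T_{n-1}\in{\cal T}$ accept $z$, then there is a color
$\pi$ such that $T_j+(z,\pi)\in{\cal T}$ for every $j$.
\smallskip

Here $+$ adds one pair to a multiset. For each $G\subseteq P$ fix a type $T_G$
of largest size among the types in ${\cal T}$ all of whose colors lie in $G$.
Painter's rule gives $|T_G|\leq B(G)$. Put
\[
{\cal D}_z=\{G\subseteq P: T_G\mbox{ accepts }z\}.
\]
For no $z$ can $n-1$ members $G_1,\ldots,G_{n-1}$ of ${\cal D}_z$ cover $P$.
Indeed, apply $(*)$ to the types $T_{G_j}$. The resulting color $\pi$ would lie
in some $G_j$, contradicting the maximality of $T_{G_j}$. We now find a label
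$z$ for which such a cover exists.

{\em The choice of the label.} Call $u\in Z_i$ {\em bad} if, for some color
$\pi$, the type $T_{\{\pi\}}$ has $A_i$ pairs whose label has $i$th coordinate
$u$. One color $\pi$ makes at most $B_\pi/A_i$ elements of $Z_i$ bad, and none
if $B_\pi<A_i$. By \eqref{eq.I}, at most half of $Z_i$ is bad. Choose $z$
uniformly among the labels without bad coordinates. Then ${\cal D}_z$ contains
all singletons.

Independently, choose $G$ according to $\mu_\delta$ with
$\delta=\min\{1,8/n\}$. At most $B(G)/A_i$ elements of $Z_i$ occur $A_i$ times
in $T_G$, and $z_i$ is uniform on at least $|Z_i|/2$ elements. The expectation
of $B(G)$ is $\delta B(P)$. Hence, by \eqref{eq.II},
\[
\Pr[G\notin{\cal D}_z]\leq 2\delta B(P)\textstyle\sum_i1/W_i\leq 1/2.
\]
Fix a label $z$ without bad coordinates such that
$\mu_\delta({\cal D}_z)\geq1/2$.

If $n\leq8$, then $\delta=1$ and $P$ itself is in ${\cal D}_z$. If $n>8$, apply
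Claim~\ref{claim.cover} with $t=\lfloor(n-1)/2\rfloor\geq n/4=2/\delta$. It
covers $P$ by $t$ members of ${\cal D}_z$ and at most $t$ singletons. In both
cases, repeating members if necessary, $n-1$ members of ${\cal D}_z$ cover $P$.
This is a contradiction.
\end{proof}

We now prove (i). Let $k=h(0)$ and $s=d-k$, so that $0\leq s\leq\log n$. The
function $w(\ell)=\ell+h(\ell)-k$ grows from $w(0)=0$ to $w(d)=s$ in steps of 0
or 1. For $0\leq i\leq s$ let $\ell'_i$ be the least and $\ell_i$ the greatest
$\ell$ with $w(\ell)=i$. Note that $\ell_s=d$. Take
\[
Z_i=\{0,1\}^{\ell_i},\qquad
A_i=\begin{cases}2^{h(\ell_i)+1}&\mbox{if }i<s,\\ 1&\mbox{if }i=s.\end{cases}
\]
Then $W_i\geq2^{k+i}$. There are two kinds of colors:
\begin{itemize}
\item the pairs $(i,p)$ with $0\leq i\leq s$, $h(\ell'_i)\geq9$ and $p$ a
string of length at most $\ell'_i$, with capacity $2^{h(\ell'_i)-9}$;
\item the pairs $(*,p)$ with $|p|<d-9$, with capacity 1.
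\end{itemize}
The colors $(i,p)$ with a given $i$ have total capacity less than $2^{k+i-8}$.
The colors $(*,p)$ have total capacity less than $2^{k+s-9}$. So
$B(P)<2^{k+s-6}$, which gives \eqref{eq.I} for $i=s$. Since
$\sum_i1/W_i<2^{1-k}$ and $2^s\leq n$, it also gives \eqref{eq.II}. For $i<s$,
a color of capacity at least $A_i$ has the form $(j,p)$ with $j\leq i$, because
$A_i\geq2$ and $h(\ell'_j)\leq h(\ell_i)$ for $j>i$. These colors have total
capacity less than $2^{k+i-7}$. Thus \eqref{eq.I} holds for all $i$.

Represent vertex number $v$ by the string
$\langle n,d,h(0),\ldots,h(d),v\rangle$. When a set $X$ is presented, Painter
runs all programs in parallel. She gives $X$ the first color that she finds to
be suitable, where
\begin{itemize}
\item $(i,p)$ is suitable if $C(X|x,n,p)<h(\ell'_i)-9$ for all $x\in X$;
\item $(*,p)$ is suitable if $U(p,\langle x,n\rangle)=X$ for all $x\in X$.
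\end{itemize}
By counting programs, she respects the capacities. By Claim~\ref{claim.game},
Builder presents a set $X$, with a label $z$, that has no suitable color. Hence
\[
ID(X)\geq d-9,\qquad h_X(\ell'_i)\geq h(\ell'_i)-9
\]
for all $i$. Every $\ell\leq d$ equals $\ell'_i+j$ with $i=w(\ell)$ and
$j=\rho(\ell)-1$, and then $h(\ell)=h(\ell'_i)-j$. So Lemma~\ref{lem.easy}(b)
gives the required lower bound on $h_X(\ell)$. For $\ell>d$ that bound is
trivial.

For the upper bounds, note that any $x\in X$ contains the parameters, so the
play can be simulated from $x$. Since $A_s=1$, the $d$-bit string $z_s$
identifies $X$ among the presented sets containing $x$. Hence
$ID(X)\leq d+O(1)$. Let $\ell\leq d$ and $i=w(\ell)$, and take the first $\ell$
bits of $z_i$ as the common string $p$. The private program of $x$ consists of
the other $\ell_i-\ell$ bits of $z_i$ and the index of $X$ among the presented
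sets that contain $x$ and have this value of $z_i$. The index takes
$h(\ell_i)+1$ bits, so the total is $h(\ell)+1$. The decoder computes $i$ and
$\ell_i$ from $|p|$ and $x$. Therefore $h_X(\ell)\leq h(\ell)+O(1)$. For
$\ell>d$ this follows by monotonicity. This proves (i).

For (ii), write $\Delta=\log(k(X)+2)$ and
\[
g(\ell)=\min_{j\geq0}\,(h_X(\ell+j)+j).
\]
Then $g(\ell)-g(\ell+1)\in\{0,1\}$. The minimum is attained at some
$j\leq h_X(0)$, so Lemma~\ref{lem.easy}(a),(b) gives
$h_X-O(\Delta)\leq g\leq h_X$. Let $d$ be the integer in
$[g(0),g(0)+\log n]$ nearest to $ID(X)$. By \eqref{eq.vit} and
$ID(X)\geq k(X)$ we have $d=ID(X)+O(\Delta)$. Put
$h(\ell)=\min\{g(\ell),(d-\ell)^+\}$. The pair $(h,d)$ is $n$-admissible, and
$h=h_X+O(\Delta)$ by Lemma~\ref{lem.easy}(c).
\end{proof}

\begin{corollary}
For all $n\geq2$ and $k\geq0$ there is a set $X$ of $n$ strings with
$k(X)=k+O(1)$ and $ID(X)=k+\log n+O(1)$ such that every string $p$ of length at
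most $\log n$ satisfies
\[
\max_{x\in X}C(X|x,n,p)\geq k-O(1).
\]
\end{corollary}
\begin{proof}
Let $\nu=\lfloor\log n\rfloor$. Apply Theorem~\ref{theo.shapes}(i) with
$h(\ell)=\min\{k,(k+\nu-\ell)^+\}$ and $d=k+\nu$. Here $\rho(0)=\rho(\nu)=1$.
\end{proof}

\begin{corollary}\label{cor.exact}
For all $n\geq2$, all $\ell$, and all $k$ above a constant, the maximum of
$h_X(\ell)$ over the multisets $X$ of cardinality $n$ with $k(X)\leq k$ is
\[
\min\{k,\,(k+\log n-\ell)^+\}+O(1).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Lemma~\ref{lem.easy} and \eqref{eq.vit}. For the
lower bound let $\nu=\lfloor\log n\rfloor$ and $k'=k-c$, for a constant $c$
large enough that the set obtained below has $k(X)\leq k$. We may assume
$\ell\leq d:=k'+\nu$. Let $h$ start at $k'$, be constant on the interval of
length $\nu$ that begins at $(\ell-\nu)^+$, and descend at every other step up
to $d$. Then $\rho(\ell)=1$ and $h(\ell)=\min\{k',k'+\nu-\ell\}$. Apply
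Theorem~\ref{theo.shapes}(i).
\end{proof}

\begin{rem}\rm
The logarithmic term in Theorem~\ref{theo.shapes}(i) cannot be dropped, by the
usual argument for complexity oscillations \cite{LV08}. Let $d=k$ be large and
$h(\ell)=(k-\ell)^+$. Let $X$ be any multiset with $ID(X)=k+O(1)$, witnessed by
a shortest program $u$. Write $u=u'pq$, where
$|u'|=\lfloor\log|u|\rfloor-1$ and $\ell=|p|$ is the number that $u'$ denotes
in binary. From $p$, $q$ and $O(1)$ further bits one finds $|u'|$, then $u'$,
and then $u$. So $h_X(\ell)\leq h(\ell)-\log k+O(1)$.
\end{rem}

\section{The Worst Case for Strings of Given Length}

The proof above gives no useful bound on the lengths of the strings. Let
$H_m(n,k,\ell)$ be the maximum of $h_X(\ell)$ over the multisets $X$ of $n$
strings of length $m$ with $k(X)\leq k$. Put
$\Lambda=\lceil\log\log n\rceil+1$, and let $F$ be the least of the four
numbers
\begin{equation}\label{eq.F}
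\begin{gathered}
k,\qquad k+\log n-\ell,\\
\tfrac12(k+\log m-\ell),\qquad \log m+\log n-\ell.
\end{gathered}
\end{equation}

\begin{theorem}\label{theo.length}
There is a constant $c_0$ such that for all $n\geq2$, $k\geq c_0$,
$m\geq2(k+\log n)$ and $\ell\geq0$,
\[
H_m(n,k,\ell)=\max\{0,\;k-\ell,\;F\}+O(\Lambda).
\]
\end{theorem}

\begin{proof}
We begin with the upper bound.

\begin{claim}\label{claim.palettes}
Let $D,L$ be powers of two with $64\log n\leq L\leq D\leq2^m$. Suppose that
multisets of $n$ strings of length $m$ arrive one by one, and that each string
belongs to fewer than $D$ of them. They can be colored on arrival, computably,
with at most
\[
8D/L+64\min\{mD/L^2,\;mn/L\}
\]
colors, so that each string belongs to at most $L$ multisets of any one color.
\end{claim}
\begin{proof}
Put $b=8D/L$, $f=\lceil b/(2n)\rceil$ and $\tau=fL$. Then
$\tau\geq\max\{L,4D/n\}$. We use disjoint palettes of $b$ colors each. A
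multiset is offered to the palettes in turn until one of them accepts it.

Consider one palette. For a string $x$ and a set $S$ of its colors, let
$N(x,S)$ count the multisets that contain $x$ and have received a color in $S$.
Let $N(x)$ be this count for the whole palette. A color $\pi$ is {\em full} at
$x$ if $N(x,\{\pi\})=L$. The string $x$ is {\em blocked} if at least $f$ colors
are full at $x$. The palette accepts $X$ if no member of $X$ is blocked. In
that case more than $b/2$ colors are {\em allowed}, that is, not full at any
member of $X$, because $n(f-1)<b/2$. Define
\[
\phi(x)=(1+2f/b)^{-N(x)}\sum_{|S|=f}2^{N(x,S)}.
\]
A uniformly random allowed color lies in a given $S$ with probability at most
$2f/b$. So giving it to $X$ does not increase any $\phi(x)$ in expectation. We
give $X$ the first allowed color that does not increase the sum of $\phi$ over
the distinct members of $X$.

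Suppose that $Q$ multisets are offered to the palette. They involve at most
$nQ$ strings, each starting with $\phi(x)=\binom bf\leq(2en)^f$. A blocked
string has
\[
\phi(x)\geq2^{\tau}e^{-2fD/b}=2^\tau e^{-\tau/4}\geq2^{\tau/2},
\]
and it causes fewer than $D$ rejections. So the number of rejected multisets is
at most
\[
Q\cdot nD\,(2en)^f\,2^{-\tau/2}.
\]
We have $nD\leq n^2\tau/4$. Since $L\geq64\log n$, we also have
$(2en)^f\leq n^{4f}\leq2^{\tau/16}$, $n^2\leq2^{\tau/32}$ and
$\tau/4\leq2^{\tau/16}$. Thus at most $Q2^{-\tau/4}$ multisets are rejected.
There are fewer than $2^{2m}$ multisets altogether, so $\lceil8m/\tau\rceil$
palettes suffice. They contain at most $b(1+8m/\tau)$ colors, which is within
the stated bound.
\end{proof}

Let $X$ be as in the definition of $H_m$, and put
\[
a=\lceil\max\{0,k-\ell,F\}\rceil+7\Lambda.
\]
We show that $h_X(\ell)\leq a+O(\Lambda)$. This follows from
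Lemma~\ref{lem.easy} and \eqref{eq.vit} if $a>k$, if $\ell>k+\log n$, or if $F$
is one of the first two numbers in \eqref{eq.F}. In the remaining case,
enumerate the multisets $Y$ of $n$ strings of length $m$ with $k(Y)\leq k$.
Color them by Claim~\ref{claim.palettes} with $D=2^{k+1}$ and $L=2^a$. We have
$8D/L\leq2^{\ell-3}$. Since $F$ is the third or the fourth number in
\eqref{eq.F}, one of $64mD/L^2$ and $64mn/L$ is at most $2^{\ell-1}$. So the
colors can be written as $\ell$-bit strings.

The common string $p$ is the color of $X$. The private program of $x$ starts
with a self-delimiting code for $\ell+a-k$. This number lies between 0 and
$\log n+O(\Lambda)$, so the code has $O(\Lambda)$ bits. It is followed by the
$a$-bit index of $X$ among the multisets of color $p$ that contain $x$. The
decoder knows $n$, $m=|x|$ and $\ell=|p|$. It obtains $a$ from the length of
the index, and then $k$. So it can repeat the coloring and find $X$. This
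proves the upper bound.

For the lower bound we need a strategy for Builder that uses few vertices.
Consider the game in which Painter has $K$ colors, each of capacity $L$, and
Builder may put each vertex in at most $D$ sets. There are no labels. Let
$R=\lceil3\log n\rceil+2$.

\begin{claim}\label{claim.short}
Let $n\geq4$ and $g=n-2$. Let $K,L,D$ be powers of two such that
\[
\begin{gathered}
K\leq n^2,\qquad D\leq KL,\qquad D/L\leq g,\\
6R\lceil K/g\rceil L<D.
\end{gathered}
\]
Then Builder has a winning strategy, computable from these numbers, that uses
at most $nD(4K)^E$ vertices, where $E=3RKL^2/D$.
\end{claim}
\begin{proof}
Put $M=6R\lceil K/g\rceil$. There are groups of colors $G_1,\ldots,G_g$ such
that $|G_j|\leq M$ for all $j$, $\sum_j|G_j|\leq RK$, and every set $S$ of at
most $g/2$ colors meets at least $|S|$ groups. To see this, let each color join
$R$ groups chosen uniformly and independently, with repetition allowed. The
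last property fails with probability at most
$\sum_{j\geq1}(Kg2^{-R})^j\leq1/3$. Some group is chosen $M$ or more times with
probability at most
\[
g\tbinom{RK}{M}g^{-M}\leq g(e/6)^M\leq g2^{-R}\leq1/4.
\]
So the groups exist, and Builder finds them by exhaustive search.

Builder keeps disjoint pools of vertices $V_1,\ldots,V_g$, initially of size
$D(4K)^E$ each. He maintains that every vertex of $V_j$ lies in the same number
$t_j$ of sets, all with colors in $G_j$. Initially $t_j=0$. Painter's rule
gives $t_j\leq|G_j|L\leq ML<D$, so a vertex in a pool can always be used once
more.

He plays $E$ rounds. At the start of a round the pools have size $4KQ$ for some
multiple $Q$ of $D$. He presents $2KQ$ sets, in batches of $D$. Each set
consists of
\begin{itemize}
\item one vertex from each pool, not used before in this round;
\item one new vertex that is shared by all sets of the batch; and
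\item one new dummy vertex.
\end{itemize}
Suppose that Painter colors them all. Because of the shared vertices, each
color goes to at most a fraction $L/D$ of these sets. Call a color
{\em popular} if it goes to at least $Q$ of them. The other colors account for
less than half of the sets, so at least $D/(2L)$ colors are popular. This
number is an integer and is at most $g/2$. Hence at least $D/(2L)$ groups
contain a popular color.

If $G_j$ contains a popular color, Builder keeps in $V_j$ just $Q$ vertices
whose set received this color, and $t_j$ grows by one. Otherwise he keeps $Q$
vertices of $V_j$ that were not used in the round. If all $E$ rounds were
completed, we would have
\[
\textstyle\sum_jt_j\geq ED/(2L)>RKL\geq L\sum_j|G_j|,
\]
which is impossible. So Painter leaves a set uncolored. At most $D(4K)^E$ sets
are presented, and each brings at most two vertices from outside the pools.
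This gives the bound on the number of vertices.
\end{proof}

Let $c_1\geq1$ be a constant that bounds the overhead of the two decoders
described below. Neither decoder depends on $c_1$.

First we show that $H_m\geq k-\ell-O(1)$. For $u\in\{0,1\}^{k-c_1}$ let $X_u$
consist of $0^m$ and the $m$-bit strings $uv0\cdots0$, where $v$ ranges over the
$\lceil\log n\rceil$-bit notations of $1,\ldots,n-1$. The set $X_u$ can be
computed from $u$, $n$ and the length of any member, so $k(X_u)\leq k$. Fewer
than $2^{k-c_1}$ sets $Y$ satisfy $C(Y|0^m,n,p)<k-c_1-\ell-1$ for some $p$ with
$|p|\leq\ell$. Hence some $X_u$ does not.

Now put $a=\lfloor F\rfloor-c\Lambda$, where the integer constant $c$ is
sufficiently large in terms of $c_1$. If $a\leq\max\{0,k-\ell\}$, the lower
bound of the theorem is already proved. So assume $a>\max\{0,k-\ell\}$. We show
that $H_m\geq a$.

By \eqref{eq.F} we have $a\leq k-c\Lambda$ and
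\[
k<\ell+a\leq k+\log n-c\Lambda.
\]
In particular $\nu=\lfloor\log n\rfloor\geq c\Lambda$. Put
$a'=\max\{a,k-\nu\}$ and
\[
D=2^{k-c_1},\quad L=2^{a'},\quad K=2^{\ell+1+a-a'}.
\]
Then
\[
\begin{gathered}
2^k/n\leq L\leq2^{k-c\Lambda},\\
D\leq KL\leq n2^{k+1-c\Lambda}.
\end{gathered}
\]
It follows that $K\leq n^2$ and $D/L\leq n/2\leq n-2$. Since $R=O(2^\Lambda)$
and $c$ is large, it also follows that
\[
6R\lceil K/(n-2)\rceil L\leq30R\,2^{k-c\Lambda}<D.
\]
So Claim~\ref{claim.short} applies. Using the third number in \eqref{eq.F} if
$a'=a$, and the fourth if $a'=k-\nu$, we obtain
\[
KL^2/D=2^{\ell+a+a'+1-k+c_1}\leq m2^{2+c_1-c\Lambda}.
\]
As $R\log(4K)=O(4^\Lambda)$, this gives $E\log(4K)\leq m/4$ for large $c$. Also
$nD\leq2^{m/2-1}$. So Builder needs at most $2^{3m/4-1}$ vertices.

Represent a vertex by an $m$-bit string whose last $\lfloor3m/4\rfloor$ bits
give its number. The remaining bits hold a self-delimiting code for
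$(k-c_1,\ell,a,a')$, padded with zeros. The code has $O(\log m)$ bits, so it
fits if $c_0$ is large.

Divide the strings of length at most $\ell$, in lexicographic order, into $K$
classes of at most $2^{a'-a}$ strings each. These classes are Painter's colors.
When $X$ is presented, she searches for a string $p$ with $|p|\leq\ell$ and
$C(X|x,n,p)<a$ for all $x\in X$, and she answers with the class of the first
such $p$ found. A class is then used at most $2^{a'-a}2^a=L$ times at any
vertex, so her moves are legal. Builder therefore presents a set $X$ for which
no such $p$ exists, that is, $h_X(\ell)\geq a$.

Finally, the play can be simulated from $n$ and any $x\in X$. The set $X$ is
then specified by its index among the at most $D$ presented sets that contain
$x$. Hence $k(X)\leq\log D+c_1=k$, and $H_m\geq a$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{theo.length}, if
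$m\leq(k+\log n)^\gamma$ for a constant $\gamma$, then
\[
H_m(n,k,\ell)=(k-\ell)^++O(\Lambda),
\]
where the constant in the error term depends on $\gamma$.
\end{corollary}
\begin{proof}
If $k\leq2\log n$, then $\log m=O(\Lambda)$, and the third number in
\eqref{eq.F} is at most $(k-\ell)^++O(\Lambda)$. Otherwise
$\log m+\log n\leq k+O(1)$, and the fourth number is at most $k-\ell+O(1)$.
\end{proof}

This corollary covers the projective plane sets of \cite{Vi17}, whose points
can be written with $O(k+\log n)$ bits. At the other extreme, for
$\ell=\lfloor\log n\rfloor$ the quantity $F$ equals $k$ exactly when
$m\geq2^{k+\ell}$. Thus strings of length $n2^k$ are long enough to make
$\log n$ common bits useless, up to $O(\Lambda)$ private bits.

\end{document}
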